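# Optimal approximation by very deep convex networks and convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A very deep ReLU network with $W$ weights can hold about $W^2$ bits of information about a function, and this doubles the exponents of classical approximation rates. We prove that convexity removes the effect. The subsets of the unit ball represented by linear, semidefinite or exponential-cone programs with $W$ nonzero coefficients have $\epsilon$-entropy $O(W\ln(W/\epsilon))$, although their VC dimension can be of order $W^2$. The bound is independent of the dimension and allows arbitrary real coefficients, so it covers input convex, max-type and log-sum-exp networks of every depth. We then determine how much non-convexity restores the effect. With $\kappa\log_2W$ binary variables, $0\le\kappa\le1$, the optimal error on convex Lipschitz functions of $\nu$ variables is $W^{-2(1+\kappa)/\nu}$ up to logarithms. For linear constraints, further binary variables do not improve the exponent. We also obtain new necessary conditions for the fast phase of ordinary ReLU networks, and the exact order $2^d/d$ of the number of coefficients needed to represent a typical 0/1 polytope.

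## 1 Introduction

How much can one real weight contribute to an approximation? Yarotsky (2018) showed that for ReLU networks the answer depends on a phase. Continuous weight assignments approximate Lipschitz functions of $\nu$ variables at the rate $W^{-1/\nu}$. Very deep networks with discontinuous assignments reach $W^{-2/\nu}$, using the bit extraction of Bartlett, Maiorov and Meir (1998). Later work refined this result and extended it to smoother functions (Yarotsky and Zhevnerchuk, 2020; Shen, Yang and Zhang, 2022; Siegel, 2023; Nagler, 2026).

We ask whether this fast phase survives in models that come with a convex guarantee. Examples are input convex networks (Amos, Xu and Kolter, 2017; see also Park and Kim, 2026), value functions of optimization problems, and ReLU networks with a semidefinite Lipschitz certificate. All of them can be written as sparse convex programs. For input convex networks this connection was used by Hertrich and Loho (2024).

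Existing tools do not decide the question. The method of Goldberg and Jerrum (1995) bounds the VC dimension of a linear program by $O(W^2)$, and we will see that this order is attained. For networks involving exponentials, Karpinski and Macintyre (1997) give $O(W^4)$. The closest work is by Rothvoß (2013) and Briët, Dadush and Pokutta (2015), who rescale linear and semidefinite programs and then round them. Their rounded programs are dense, so this approach describes a program with $W$ coefficients by about $W^2$ and $W^4$ numbers, respectively.

Our main result is that $O(W\ln(W/\epsilon))$ bits suffice. We attach to the program a linear subspace that determines the represented set stably, and we count these subspaces algebraically instead of rounding coefficients. It follows that convex networks of any depth can beat a maximum of affine functions, in the worst case, by at most a logarithmic factor. Our second result shows that bit extraction can nevertheless be performed by linear inequalities, provided a few binary variables select the code. Together the two results give a phase diagram in which the number of convex pieces takes the role of depth.

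Section 2 states the results and Section 3 discusses them. Sections 4–7 contain the proofs.

## 2 The results

Fix an integer $r\ge2$ and a *library* $\mathcal A$ of closed convex subsets of $\mathbb R^r$ with nonempty interior. A *convex program* in the variables $z\in\mathbb R^n$ is a system
$$M(z)\succeq0,\qquad a_i(z)\in C_i\quad(i=1,\ldots,\ell).\tag{1}$$
Here $M$ is an affine map into the symmetric matrices of some order $m$, the maps $a_i:\mathbb R^n\to\mathbb R^r$ are affine, and $C_i\in\mathcal A$. The *weights* are the nonzero coefficients of $M$ and the $a_i$, including constant terms. The *architecture* consists of $n,m,\ell$ and the positions of the weights. The program is *linear* if $M$ is diagonal and $\ell=0$.

The program *represents* the projection $P$ of its solution set onto the first $d$ coordinates. For $d=\nu+1$ it also represents the function
$$\widetilde f(x)=\inf\{s:(x,s)\in P\}.$$

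We call the library *tame* if the preimages of its members under all affine maps $\mathbb R^r\to\mathbb R^r$ form a class of finite VC dimension. Every finite library defined by polynomials and exponentials is tame (Wilkie, 1996; Laskowski, 1992). This includes the exponential cone and the epigraphs of softplus and $\ln(e^u+e^v)$. Constants may depend on the library and, in statements about approximation, on $\nu$.

A *convex network* is a feed-forward network whose units apply convex, coordinatewise nondecreasing functions, and whose connections leaving hidden units have nonnegative weights. Replace each equation $u=\sigma(\cdot)$ by $u\ge\sigma(\cdot)$. By monotonicity, the resulting program represents the network function. Maxima and log-sum-exp units with many arguments split into binary ones. Thus a convex network with $W$ weights gives a program with $O(W)$ weights.

Let $\mathcal C_\nu$ be the set of convex 1-Lipschitz functions on $[0,1]^\nu$ vanishing at $0$. To measure departures from convexity, we allow $k$ auxiliary variables to be restricted to $\{0,1\}$. Put
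$$E(W,k)=\sup_{f\in\mathcal C_\nu}\inf_{\widetilde f}\|f-\widetilde f\|_\infty,$$
where $\widetilde f$ ranges over functions represented with at most $W$ weights and $k$ binary variables. Up to logarithmic factors, the phase diagram is as follows.

| Binary variables | Optimal error |
|---|---|
| $k=0$ | $W^{-2/\nu}$ |
| $k=\kappa\log_2W$, $0<\kappa\le1$ | $W^{-2(1+\kappa)/\nu}$ |
| $k>\log_2W$, linear constraints | $W^{-4/\nu}$ |

The upper bound in the first row is classical (Dudley, 1974; Bronshtein and Ivanov, 1975).

**Proposition 1.** *Linear programs achieve $E(W,0)=O(W^{-2/\nu})$.*

The following is our main theorem. Distances between sets are Hausdorff distances.

**Theorem 1.** *Let $d\ge1$, $W\ge2$ and $0<\epsilon\le\frac12$. Consider all nonempty subsets of the unit ball of $\mathbb R^d$ represented by convex programs with at most $W$ weights.*

*a) If the library is tame, these sets can be divided into at most $(W/\epsilon)^{CW}$ classes of diameter at most $\epsilon$.*

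*b) For an arbitrary library, $\exp\big(CW(W^3/\epsilon)^{(r-1)/2}\big)$ classes suffice.*

*The constant $C$ does not depend on $d$.*

The proof centers the solution set and rescales each constraint separately. The represented set is then determined by the rescaled constraints and by one subspace, with only polynomial sensitivity to errors. The projector onto this subspace is dense, but it is a rational function of degree $O(W^2)$ in only $O(W)$ parameters. A count of sign patterns finishes the argument.

**Theorem 2.** *Let $W$ be sufficiently large and put $K=\min(2^k,W)$.*

*a) (Necessary non-convexity) For a tame library and $2^k\le W$, we have $E(W,k)\ge c(KW\ln W)^{-2/\nu}$.*

*b) (Saturation) For linear programs and every $k$, we have $E(W,k)\ge cW^{-4/\nu}$.*

*c) (Attainability) Linear programs achieve $E(W,k)\le C(KW/\ln W)^{-2/\nu}$. Only $O(K)$ of their coefficients depend on $f$.*

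*The lower bounds already hold on smooth functions with uniformly bounded second derivatives.*

On that smooth class, ordinary ReLU networks achieve $O(W^{-4/\nu})$ (Siegel, 2023). Requiring a convex architecture therefore squares the necessary number of weights, up to a logarithm.

Theorem 1 also constrains the original fast phase. Consider a ReLU network with hidden units $z_i=(a_i(x,z))_+$ and affine output $y(x,z)$. Write $a_i^0,y^0$ for the linear parts of these maps. The semidefinite test of Fazlyab et al. (2019) *certifies* the Lipschitz constant $\Lambda$ if there are $\lambda_i\ge0$ such that
$$y^0(x,z)^2\le\Lambda^2|x|^2+\sum_i\lambda_iz_i\big(z_i-a_i^0(x,z)\big)\quad\text{for all }x,z.\tag{2}$$

**Theorem 3.** *Let $p>1/\nu$. Suppose that all 1-Lipschitz $f$ on $[0,1]^\nu$ with $f(0)=0$ have approximations $\widetilde f$ with uniform error $O(W^{-p})$. Suppose also that one of the following holds for all $f$, with $\Lambda=\Lambda(W)\ge1$.*

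*a) (Cancellation) $\widetilde f=g_1-g_2$, where $|g_i|\le\Lambda$ on the cube and each $g_i$ is represented with $O(W)$ weights over a tame library.*

*b) (Certification) $\widetilde f$ is a ReLU network with $W$ weights that satisfies (2).*

*Then $\ln\Lambda\ge cW^{p\nu-1}$ for some $c>0$ and all large $W$.*

Every ReLU network is a difference of two convex networks of proportional size, because $(g-h)_+=\max(g,h)-h$. So part a) says that the fast phase needs exponentially large cancellation.

The last statement shows that Theorem 1 cannot be deduced from a VC bound.

**Proposition 2.** *Let $S\subset\{0,1\}^d$.*

*a) A linear program with $O(2^{d/2})$ weights represents a set $P$ with $P\cap\{0,1\}^d=S$.*

*b) A linear program with $O(2^d/d)$ weights represents $\operatorname{conv}S$. For all but a vanishing fraction of the sets $S$, every convex program over a tame library needs $\Omega(2^d/d)$ weights to do so.*

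Hrubeš and Talebanfard (2023) obtained $O(2^{d/2})$ in a) for the number of inequalities. The bounds of Rothvoß and of Briët, Dadush and Pokutta concern the order $m$. For the number of weights in b), they give $2^{d/2-o(d)}$ and $2^{d/4-o(d)}$.

## 3 Discussion

Convex programs can decode arbitrarily long bit strings, as Lemma 3 below shows. The decoding is exact at extreme points of a convex set, but only $O(W\ln(W/\epsilon))$ bits remain visible at resolution $\epsilon$. Binary variables help by isolating such extreme points.

Theorem 1 also gives sample bounds. By Lemma 2 and Hoeffding's inequality, bounded 1-Lipschitz functions represented with $W$ weights over a tame library satisfy uniform convergence with $O(W\epsilon^{-2}\ln(W/\epsilon))$ samples, for any bounded Lipschitz loss. Neither depth nor weight norms enter.

Special activations let ordinary networks of fixed size approximate every continuous function (Maiorov and Pinkus, 1999). There is no convex counterpart. For $r\le\nu$, the argument of Section 6.1 with Theorem 1b) gives
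$$E(W,0)\ge cW^{-(3r-1)/(\nu+1-r)},$$
even if each constraint is an arbitrary convex set chosen after seeing $f$.

Several points remain open. The bounds in Theorem 2 differ by logarithmic factors. Saturation is proved only for linear constraints. The lower bounds come from counting and do not name a hard function. Finally, Theorem 1 does not assert that weights can be rounded within the same architecture.

## 4 Preliminaries and proof of Proposition 1

### 4.1 Preliminaries

We write $B$ for the Euclidean unit ball and use four standard facts.

- **(F1)** A convex body $F\subset\mathbb R^n$ with centroid $0$ satisfies $-F\subset nF$. A symmetric convex body has a linear image between $B$ and $\sqrt nB$ (John's theorem).
- **(F2)** Any $s$ polynomials of degree at most $D\ge1$ in $q$ real variables take at most $(CsD)^q$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).
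- **(F3)** Under any probability measure, a class of VC dimension $v$ splits into at most $C_v\gamma^{-v}$ parts within which all symmetric differences have measure less than $\gamma\le1$ (Haussler, 1995).
- **(F4)** The convex bodies in $RB\subset\mathbb R^r$ split into $\exp(C(R/\delta)^{(r-1)/2})$ classes of diameter at most $\delta$ (Bronshtein, 1976).

### 4.2 Proof of Proposition 1

We need a local form of the classical result. It is a version for functions of the Macbeath covering of Arya, da Fonseca and Mount (2017). The proof uses the centered sections of Caffarelli (1992).

Extend $f\in\mathcal C_\nu$ to a convex 1-Lipschitz function on $\mathbb R^\nu$ by $x\mapsto\min_{y\in[0,1]^\nu}(f(y)+|x-y|)$.

**Lemma 1.** *For $0<\epsilon\le1$, the cube is covered by $O(\epsilon^{-\nu/2})$ parallelepipeds of diameter $O(\sqrt\epsilon)$, on each of which $f$ is within $O(\epsilon)$ of an affine function.*

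*Proof.* Put $g=f+|\cdot|^2$. For $x$ in the cube, choose $p=p(x)$ minimizing
$$\int_{\mathbb R^\nu}\big(\epsilon+g(x)+p\cdot(y-x)-g(y)\big)_+\,dy.$$
This function of $p$ is finite, differentiable and coercive. Set
$$\phi_x(y)=g(y)-g(x)-p\cdot(y-x),\qquad S_x=\{\phi_x\le\epsilon\}.$$
The vanishing of the gradient says that $x$ is the centroid of $S_x$.

By (F1), $y\in S_x$ implies $x-(y-x)/\nu\in S_x$. Since $\phi_x(x)=0$, convexity gives
$$\phi_x\ge-\nu\epsilon\quad\text{everywhere}.\tag{3}$$
As $\phi_x-|\cdot|^2$ is convex, (3) gives $\operatorname{diam}S_x\le2\sqrt{(\nu+1)\epsilon}$. Applying (3) at unit distance from $x$ gives $|p|=O(1)$.

Sort the points $x$ into $O(\epsilon^{-\nu/2})$ classes by the cell of a $\sqrt\epsilon$-grid containing $x+p(x)$. Let $x,x'$ lie in one class, with slopes $p,p'$. Then
$$(p'-p)\cdot(x'-x)=\phi_x(x')+\phi_{x'}(x)\ge-2\nu\epsilon.$$
Expanding $|(x'-x)+(p'-p)|^2=O(\epsilon)$ shows that both differences are $O(\sqrt\epsilon)$.

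The affine function $\phi_x-\phi_{x'}$ has gradient $p'-p$ and is at most $\nu\epsilon$ at $x$. Hence $\phi_x\le C_1\epsilon$ on $S_{x'}$, with a constant $C_1\ge1$. By convexity,
$$S_{x'}-x\subset C_1(S_x-x).\tag{4}$$

Fix $x_0$ in the class and put $D=S_{x_0}-S_{x_0}$. By (4) and (F1), the class lies in $x_0+C_1D$, and each of its points satisfies $x+cD\subset S_x$ with $c=1/(C_1(\nu+1))$. John's theorem gives a parallelepiped $Q$ with $(c/\nu)D\subset Q\subset cD$.

Take a maximal $(c/\nu)$-separated subset of the class in the norm with unit ball $D$. It has $O(1)$ points, and the corresponding translates $x+Q$ cover the class. On each translate, both $g$ and $|\cdot|^2$ are within $O(\epsilon)$ of affine functions. ∎

Lift every vertex $v$ of these parallelepipeds to $(v,f(v))$. The convex hull of the lifted points lies in the epigraph of $f$. Above each $x$ in the cube it contains a point of height $f(x)+O(\epsilon)$, formed from the vertices of a single parallelepiped. The hull is represented with $O(\epsilon^{-\nu/2})$ weights. This proves Proposition 1.

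## 5 Proof of Theorem 1

We put the program in a normal form, show that the normal form is stable, and count normal forms. It suffices to obtain classes of diameter $O(\epsilon)$.

### 5.1 The normal form

**Compactness and strict feasibility.** Delete unused variables, identically zero rows and columns of $M$, and constraints without weights. The first $d$ variables remain, because $P$ is nonempty and bounded. Now $d,n,m,\ell\le W$.

Append inequalities $|z_j|\le\rho$ to $M$ as diagonal blocks. Since $P$ has a finite $\epsilon/2$-net, a large $\rho$ changes $P$ by at most $\epsilon/2$.

Next choose $c_i\in\operatorname{int}C_i$. Replace $M$ by $M+\tau I$ and $a_i$ by $c_i+(a_i-c_i)/(1+\tau)$. Every old solution becomes strictly feasible for all constraints. The new solution sets are compact and decrease to the old one as $\tau\downarrow0$. So a small $\tau$ changes $P$ by at most another $\epsilon/2$.

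We may therefore assume that there are $O(W)$ weights, that $P\subset2B$, and that the solution set is a convex body containing a strictly feasible point.

**Centering.** Let $z_0$ be the centroid of the solution set. As an interior point, it is a proper convex combination of a strictly feasible point and a feasible point. Hence it is strictly feasible.

Move $z_0$ to the origin and call the translated body $F$. Its constraints read
$$M_0+M_1(z)\succeq0,\qquad A_iz\in D_i.$$
Here $M_1$ and the $A_i$ are linear, $M_0\succ0$, and $D_i$ is a translate of $C_i$ with $0$ in its interior. The matrix $M_0$ is supported on $O(W)$ positions fixed by the architecture. By (F1),
$$z\in F\ \Longrightarrow\ \pm z/n\in F.\tag{5}$$
Let $\pi$ be the projection onto the first $d$ coordinates, and put $x_0=\pi z_0$. Then $P=x_0+\pi F$ and $\pi F\subset4B$.

**Rescaling the matrix inequality.** Let $\Delta_j$ be the $j$-th leading principal minor of $M_0$, with $\Delta_0=1$. Let $q_j$ be the last row of the adjugate of the leading $j\times j$ block, padded with zeros. The first $j$ entries of $q_jM_0$ are $0,\ldots,0,\Delta_j$. Hence
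$$q_jM_0q_i^T=0\quad(i<j),\qquad q_jM_0q_j^T=\Delta_j\Delta_{j-1}>0.$$
For suitable scalars $s_j$, the matrix $S$ with rows $s_jq_j$ therefore satisfies $SM_0S^T=I$. Put
$$L_0z=SM_1(z)S^T,\qquad G_0=\{X=X^T:I+X\succeq0\}.$$
The set $G_0$ contains the unit ball of the Frobenius norm. By (5), the eigenvalues of $L_0z$ lie in $[-n,n]$ for $z\in F$. So $|L_0z|\le n\sqrt m$ on $F$.

**Rescaling the other constraints.** Choose $\rho_i>0$ with $A_iF\subset\rho_iB$. By (F1), an invertible $r\times r$ matrix $T_i$ maps $D_i\cap(-D_i)\cap\rho_iB$ to a body between $B$ and $\sqrt rB$. Put
$$L_i=T_iA_i,\qquad G_i=T_iD_i.$$
Then $G_i\supset B$, and (5) gives $|L_iz|\le n\sqrt r$ on $F$.

**The subspace.** Let $L=(L_0,\ldots,L_\ell)$ and $G=G_0\times\cdots\times G_\ell$. With $R=CW^{3/2}$, we have shown that
$$F=L^{-1}(G),\qquad B\subset G,\qquad LF\subset RB.\tag{6}$$
The map $L$ is injective because $F$ is bounded. Let $V$ be the range of $J=(\pi,L)$, and let $\Pi$ be the orthogonal projector onto $V$. Then
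$$P=x_0+\{x:(x,u)\in V\text{ for some }u\in G\}.\tag{7}$$

### 5.2 Stability

Consider two programs with the same architecture, and mark the data of the second by primes. Suppose that:

1. $|x_0-x_0'|\le\epsilon$;
2. $G_i\cap RB$ and $G_i'\cap RB$ are within distance $\delta$ for $1\le i\le\ell$;
3. $\|\Pi-\Pi'\|\le\delta$.

Take $(x,u)\in V$ with $u\in G$, and put $(x',u')=\Pi'(x,u)$. By (6), these two points are within $\delta(R+4)$ of each other. Since $G_0=G_0'$, we obtain
$$\operatorname{dist}(u',G')\le\eta:=\delta(R+4+\sqrt\ell).$$
The set $G'$ is convex and contains $B$, so $u'\in G'+\eta B\subset(1+\eta)G'$. By (7), the point $x''=x'/(1+\eta)$ belongs to $P'-x_0'$. In particular $|x''|\le4$, and
$$|x-x''|\le|x-x'|+\eta|x''|\le5\eta.$$
By symmetry, $P$ and $P'$ are within $\epsilon+5\eta$. We take $\delta=\epsilon/R$, which makes this $O(\epsilon)$.

### 5.3 Counting

There are $W^{O(W)}$ architectures. Condition 1 needs $(C/\epsilon)^d$ classes, and $d\le W$.

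**The constraints.** Suppose that $u\in G_i\cap RB$ is at distance more than $\delta$ from $G_i'\cap RB$. Put $t=\delta/(R+1)$. The ball $(1-t)u+tB$ lies in $G_i\cap RB$ and within $\delta$ of $u$, so it misses $G_i'$. Thus the symmetric difference of $G_i$ and $G_i'$ has measure at least $(t/R)^r$ under the uniform distribution on $RB$.

Each $G_i$ is an affine preimage of a library member. For a tame library, (F3) therefore ensures condition 2 with $(W/\epsilon)^{O(1)}$ classes for each $i$. For an arbitrary library, (F4) ensures it with $\exp(C(W^3/\epsilon)^{(r-1)/2})$ classes for each $i$.

**The subspaces.** Fix the architecture. Let $\theta$ collect the possibly nonzero coefficients of $M_0$, $M_1$ and the $A_i$, the scalars $s_j$, and the entries of the $T_i$. Treat all of them as independent variables. There are $O(W)$ of them.

The matrix $J$ has $H=O(W^2)$ rows and $n\le W$ columns. By the adjugate formula for $S$, its entries are polynomials in $\theta$ of degree $O(W)$. Consequently
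$$\Pi=J(J^TJ)^{-1}J^T$$
has entries $P_{ab}(\theta)/Q(\theta)$, where $Q=\det(J^TJ)$ and all degrees are $O(W^2)$. At every $\theta$ arising from a program, $Q>0$ and the entries lie in $[-1,1]$.

Let $\xi$ run over a grid in $[-1,1]$ with spacing at most $\delta/H$. The signs of the $O(H^3/\delta)$ polynomials $P_{ab}-\xi Q$ determine every entry of $\Pi$ to within $\delta/H$. They therefore determine $\Pi$ to within $\delta$ in operator norm. By (F2), condition 3 needs only $(W/\epsilon)^{O(W)}$ classes.

Multiplying the counts proves both parts. ∎

We record the version for functions.

**Lemma 2.** *Let $X\subset[0,1]^d$ be a box, $W\ge\max(d,2)$, $\Lambda\ge1$ and $0<\epsilon\le\frac12$. Consider the functions represented with $W$ weights over a tame library that are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $X$. They split into $(W\Lambda/\epsilon)^{CW}$ classes of uniform diameter at most $\epsilon$ on $X$.*

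*Proof.* Intersect the represented sets with $X\times[-2\Lambda,2\Lambda]$, which adds $O(d)$ weights. If two resulting sets are within $\delta$, the functions are within $(1+\Lambda)\delta$. Rescale the sets into the unit ball and apply Theorem 1a). ∎

## 6 Proof of Theorem 2

### 6.1 The lower bounds

Let $\psi$ be a smooth function supported in $(0,1)^\nu$ and equal to $1$ at the center. For bits $\sigma_j$ indexed by $j\in\{0,\ldots,N-1\}^\nu$, put
$$f_\sigma(x)=c_1\Big(|x|^2+c_2N^{-2}\sum_j\sigma_j\psi(Nx-j)\Big).$$
For small constants $c_1,c_2$, these $2^{N^\nu}$ functions lie in $\mathcal C_\nu$ and have uniformly bounded second derivatives. Changing $\sigma_j$ changes the value at the center $x_j$ of cell $j$ by $10\epsilon$, where $\epsilon=c_1c_2N^{-2}/10$. Suppose that every $f_\sigma$ is approximated within $\epsilon$.

**Part a).** Intersect the represented set with $[0,1]^\nu\times[-\nu-1,\nu+1]$ and call the result $P_\sigma$. If $P_\sigma$ and $P_{\sigma'}$ are within $\epsilon$, the Lipschitz property gives $\|f_\sigma-f_{\sigma'}\|_\infty\le4\epsilon$. Hence $\sigma=\sigma'$.

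Fixing the binary variables writes $P_\sigma$ as a union of $K=2^k$ sets. Each is empty or represented by a convex program with $W+O(1)$ weights. Applying Theorem 1a) to each of them gives
$$N^\nu\le CKW\ln(WN).$$
This fails for $N=\lceil(C_2KW\ln W)^{1/\nu}\rceil$ with a large constant $C_2$, which proves a).

**Part b).** The bit $\sigma_j$ is determined by whether the program has a solution with $x=x_j$ and $s\le c_1|x_j|^2+5\epsilon$. For fixed binary variables, this asks whether a system $Ay\le b$ with $O(W)$ rows and columns is feasible.

By Farkas' lemma, the system is infeasible exactly when an extreme ray of $\{\lambda\ge0:\lambda^TA=0\}$ satisfies $\lambda^Tb<0$. By Cramer's rule, the signs of the minors of $(A\,|\,b)$ decide this. These are $2^{O(W)}$ polynomials of degree $O(W)$ in the weights.

At most $W$ binary variables occur, and there are $W^{O(W)}$ architectures. Thus (F2) gives $2^{N^\nu}\le(N^\nu2^{CW})^W$. Hence $N^\nu=O(W^2)$, which proves b).

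### 6.2 Bit extraction by linear inequalities

The decoder receives a code together with its square. It belongs to the tradition of small programs whose planar projections have exponentially many vertices (Ben-Tal and Nemirovski, 2001). It uses the product inequalities of McCormick (1976).

**Lemma 3.** *There is a linear system with $O(T)$ weights, whose variables include $y_1,q_1,e_1,\ldots,e_T$, with the following property. If $b\in\{0,1\}^T$, $y_1=\sum_ib_i4^{-i}$ and $q_1=y_1^2$, then the system is feasible and every solution has $e=b$.*

*Proof.* Impose $y_{T+1}=q_{T+1}=0$ and, for $1\le i\le T$,
$$0\le e_i\le1,\qquad4y_i=e_i+y_{i+1},\qquad16q_i\ge e_i+2w_i+q_{i+1},$$
$$w_i\ge0,\qquad w_i\ge y_{i+1}-\tfrac13(1-e_i).$$
For $e=b$, all $y_i$ lie in $[0,\frac13]$. Then $w_i=e_iy_{i+1}$ and $q_i=y_i^2$ give a solution.

Conversely, take any solution. Combining the two bounds on $w_i$ with coefficients $1-e_i$ and $e_i$ gives
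$$w_i\ge e_iy_{i+1}-\tfrac13e_i(1-e_i).$$
Therefore
$$16(q_i-y_i^2)\ge(q_{i+1}-y_{i+1}^2)+\tfrac13e_i(1-e_i).$$
Iterating, we get
$$0=q_1-y_1^2\ge\tfrac13\sum_i16^{-i}e_i(1-e_i).$$
So all $e_i$ are bits. Since $y_1=\sum_ie_i4^{-i}$, they equal the $b_i$. ∎

**Selecting a code.** Binary variables $\beta_1,\ldots,\beta_h$ can select one of $2^h$ alternatives, as in logarithmic formulations of disjunctions (Vielma and Nemhauser, 2011). For binary words $\omega$ of length at most $h$, introduce variables $\varphi_\omega\ge0$ with
$$\varphi_\varnothing=1,\qquad\varphi_\omega=\varphi_{\omega0}+\varphi_{\omega1}\quad(|\omega|<h),\qquad\sum_{|\omega|=i-1}\varphi_{\omega1}=\beta_i.\tag{8}$$
This takes $O(2^h)$ weights. For binary $\beta$ and $|\omega|=h$, it forces $\varphi_\omega=1$ when $\omega=\beta$, and $\varphi_\omega=0$ otherwise. Given codes $c_\omega$, we pass the selected one to the decoder by
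$$y_1=\sum_{|\omega|=h}c_\omega\varphi_\omega,\qquad q_1=\sum_{|\omega|=h}c_\omega^2\varphi_\omega.\tag{9}$$

### 6.3 The approximating program

**Encoding.** Take the largest $h$ with $2^h\le\min(2^k,c_0W)$, where $c_0$ is a small constant. Then $2^h$ is comparable to $K$. Apply Lemma 1 with
$$\epsilon=C_3(KW/\ln W)^{-2/\nu}.$$
Divide the parallelepipeds into $2^h$ groups of equal size, repeating some if necessary.

The lifted vertices lie in a fixed box $[-C_0,C_0]^{\nu+1}$. Round each coordinate, with error at most $\epsilon$, to a number $-C_0+\epsilon\sum_t2^tb_t$ with $O(\ln W)$ bits. Each group is then described by
$$T=O\big(C_3^{-\nu/2}W+\ln W\big)$$
bits. Store them in one code $c_\omega$, and impose (8), (9) and the system of Lemma 3.

**Forming the convex hull.** Introduce one variable $\lambda_j\ge0$ for each vertex position in a group, with $\sum_j\lambda_j=1$. For each decoded bit $e$ of vertex $j$, introduce $\mu$ with
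$$0\le\mu\le\lambda_j,\qquad\lambda_j+e-1\le\mu\le e.$$
Since $e\in\{0,1\}$, this forces $\mu=\lambda_je$. The convex combination $(\bar x,\bar s)$ of the rounded vertices is thus an affine function of the variables $\mu$. Finally, require
$$\|x-\bar x\|_\infty\le\epsilon,\qquad s\ge\bar s.$$

**Accuracy and size.** The unrounded vertices lie on the graph of a convex function. So every solution has $s\ge f(x)-O(\epsilon)$. Conversely, given $x$, select the group containing a parallelepiped that covers $x$. Its vertices give a solution with $s\le f(x)+O(\epsilon)$.

The program has $O(2^h+T)$ weights. This is at most $W$ if $c_0$ is small, $C_3$ is large, and $W$ is sufficiently large. Only the coefficients in (9) depend on $f$. This proves c). ∎

## 7 Proofs of Theorem 3 and Proposition 2

### 7.1 Proof of Theorem 3

Let $\epsilon=CW^{-p}$ bound the errors, and put $X=[\frac14,\frac34]^\nu$. Sums of disjoint bumps give $\exp(c\epsilon^{-\nu})$ admissible targets that are pairwise $C'\epsilon$ apart on $X$, for any fixed $C'$. In each case we show that
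$$\epsilon^{-\nu}=O\big(W\ln(W\Lambda/\epsilon)\big).\tag{10}$$
This implies the claim, because $p\nu>1$.

**Part a).** The convex functions $g_i$ are $8\Lambda$-Lipschitz on $X$. Applying Lemma 2 to each of them gives (10).

**Part b).** Put $w_i=z_i-a_i(x,z)$ and consider the system
$$z_i\ge0,\qquad w_i\ge0,\qquad u=y(x,z),\qquad\Lambda^2t\ge\Lambda^2|x|^2+\sum_i\lambda_iz_iw_i.$$
By (2), the quadratic part of the last right-hand side is $v^TQv$ with $v=(x,z)$ and $Q\succeq0$. The matrix $Q$ has $O(W)$ nonzero entries, and
$$v^TQv\le\tau\iff\begin{pmatrix}Q&Qv\\v^TQ&\tau\end{pmatrix}\succeq0.$$
So the system is a convex program with $O(W)$ weights. Let $P$ be its projection onto $(x,u,t)$, restricted to $x\in[0,1]^\nu$ and $|u|,|t|\le\nu+1$.

The true activations $z^*$ at $x$ satisfy $z_i^*,w_i^*\ge0$ and $z_i^*w_i^*=0$. Hence $(x,\widetilde f(x),|x|^2)\in P$. Any other solution at the same $x$ satisfies $(z_i-z_i^*)(w_i-w_i^*)\le z_iw_i$. Applying (2) to $(0,z-z^*)$ gives
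$$|u-\widetilde f(x)|^2\le\Lambda^2(t-|x|^2)\quad\text{on }P.$$

It follows that if two such sets are within $\delta\le1$, their targets are within $O(\epsilon+\Lambda\sqrt\delta)$. Theorem 1a) with $\delta=(\epsilon/\Lambda)^2$ gives (10). ∎

### 7.2 Proof of Proposition 2

**Part a).** Arrange the indicator of $S$ as a table, with rows and columns indexed by the two halves of the coordinates. Use the first half as $\beta$ in (8). Then (9) and Lemma 3 decode the selected row $e$. Use the second half in another copy of (8), with leaf variables $\varphi_i'$, and require $\varphi_i'\le e_i$. A binary point is feasible exactly when it lies in $S$. The system has $O(2^{d/2})$ weights.

**Part b).** Form the layered decision diagram of $S$, whose nodes at level $i$ are the distinct sets of completions of prefixes of length $i$. It has at most
$$\sum_i\min\big(2^i,2^{2^{d-i}}\big)=O(2^d/d)$$
nodes. Consider unit flows from the root to the accepting node, and let $x_i$ be the total flow on arcs labelled $1$ at step $i$. Flows decompose into paths, so this program represents $\operatorname{conv}S$.

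For the lower bound, note that the $\ell^1$-distance to a vertex of the cube is affine on the cube. A vertex outside $S$ is therefore at Euclidean distance at least $d^{-1/2}$ from $\operatorname{conv}S$. By Theorem 1a), at most $(2dW)^{CW}$ of these polytopes are represented with $W$ weights. For $W=c2^d/d$ with small $c$, this is at most $2^{2^{d-1}}$, out of $2^{2^d}$. ∎
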